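# A Short Proof of the Bounds for Active Monotone Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active monotone classification, an algorithm receives $n$ points with hidden binary labels, pays for each label it reveals, and must output a monotone classifier with few mistakes. Let $w$ be the dominance width of the points, and $k$ the error of the best monotone classifier. Tao (PODS 2018) proved that $O(w(1+\log\frac nw))$ expected probes suffice for expected error $2k$. He also proved that expected error $O(k)$ requires $\Omega(w\log\frac{n}{(k+1)w})$ expected probes.

We give a short, self-contained proof of both statements. The upper bound follows from two facts about the points that a probe eliminates, and uses neither an induction on the input nor a chain decomposition. The lower bound follows from one weighted count of the leaves of a decision tree, which handles noise and randomization together. The same count yields a stronger lower bound.

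**Keywords:** Active Learning, Monotone Classification, Entity Matching

## 1 INTRODUCTION

In entity matching, a pair of records is represented by a vector of similarity scores, and its label says whether the two records describe the same entity. Obtaining a label takes human effort, so one would like to ask for a few labels and infer the rest. The inference should be monotone: raising the scores must never turn a match into a non-match.

Tao [7] formalized this task and showed that a very simple randomized algorithm is asymptotically optimal for a wide range of parameters. This paper gives a simpler proof of that theorem.

### 1.1 Problem Definitions

The input is a set $P$ of $n$ points in $\mathbb R^d$, each with a hidden $label(p)\in\{0,1\}$. A point $p$ *dominates* $q$, written $p\succeq q$, if $p[i]\ge q[i]$ for all $i$. A *classifier* $\mathcal F:\mathbb R^d\to\{0,1\}$ is *monotone* if $p\succeq q$ implies $\mathcal F(p)\ge\mathcal F(q)$. Its error is

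$$error(\mathcal F,P)=|\{p\in P\mid \mathcal F(p)\ne label(p)\}|.$$

An algorithm sees all coordinates and may *probe* a point to learn its label. Its *cost* is the number of points probed.

> **Problem 1.** Output a monotone classifier while keeping both the error and the cost small.

For fixed coordinates, a deterministic algorithm is a finite binary decision tree, with a point at each internal node and a classifier at each leaf. A randomized algorithm is a distribution over such trees. We write $\log$ for $\log_2$.

### 1.2 Related Work

**Monotone Classification.** The proof in [7] has three parts.

- The error bound recasts the algorithm in terms of random permutations. It then inducts on the number of noise points, conditioning on the state at a "watershed" moment.
- The cost bound partitions $P$ into chains by Dilworth's theorem, simulates a two-player game on each chain, and solves a recurrence.
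- The lower bound adds "guess nodes" to the model. It passes from noise-free inputs to noisy ones by padding, and from worst-case error to expected error by restarting.

Tao and Wang [9] later studied $(1+\epsilon)$-approximation. The long version [8] of these papers states the same two bounds as [7] and announces a simplified analysis of the algorithm. It is the simplest earlier treatment that we know of.

We were able to consult only the introduction of [8], whose list of changes does not include the constant-ratio lower bound. Our recollection, which we could not verify, is that its error analysis is still inductive and that its cost analysis keeps the chains and the game. We claim no priority over [8] for the symmetry in Proposition 1(a) below.

**Borrowed Ideas.** The algorithm, its output rule and the substance of Proposition 2 come from [7]. So do the two ingredients of our hard inputs: incomparable chains with independent thresholds, and a block of $2k$ inverted labels.

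The link between distance to monotonicity and vertex covers of violating pairs appears in Fischer et al. [3]. Our error bound adapts the charging argument of Ailon, Charikar and Newman [1], in the form that Veldt [10] used for vertex cover. Our cost bound uses the observation behind Mirsky's theorem [6], that the level sets of a strictly monotone function are anti-chains. Combining the inequalities of Kraft and Jensen is standard in coding theory [2, 4], and Kulkarni, Mitter and Tsitsiklis [5] bounded active learning by counting answer bits. The inequalities of Kraft and Jensen are the only outside results that we invoke.

### 1.3 Our Results

An *anti-chain* is a set of pairwise incomparable points. The *width* $w$ is the size of the largest anti-chain in $P$. The *minimum monotone error* $k$ is the least error of a monotone classifier on $P$. We prove Theorem 1 of [7] with explicit constants.

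**Theorem 1.** *For Problem 1:*

- *There is a randomized algorithm with expected error at most $2k$ and expected cost at most $4w\ln\frac nw+w+1$.*
- *Let $C\ge1$, and consider any algorithm whose expected error on every input is at most $C$ times the minimum monotone error. For all integers $n\ge w\ge1$ and $0\le k\le\frac{n}{16w}$, there is an input in $\mathbb R^2$ with exactly these parameters on which its expected cost is at least*
$$\frac{w}{4C+2}\,\log\frac{n}{(k+1)w}.$$

The second bullet also covers $w=1$, which the statement in [7] excludes. A remark in Section 3.4 sharpens it to $\Omega(w\log\frac{n}{w+k})$ when $n/(w+k)$ exceeds a constant depending on $C$.

## 2 WARM UP: A SINGLE PROBE

If a monotone classifier agrees with the label of $p$, it must give that label to every point of

$$K(p)=\begin{cases}\{q\in P\mid q\succeq p\}&\text{if } label(p)=1,\\ \{q\in P\mid p\succeq q\}&\text{if } label(p)=0.\end{cases}$$

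Note that $p\in K(p)$. Part (a) of the next proposition will control the error, and part (b) the cost.

**Proposition 1.** *Let $q\in K(p)$ and $q\ne p$.*

*(a) If the labels of $p$ and $q$ differ, then $p\in K(q)$, and every monotone classifier mislabels $p$ or $q$.*

*(b) If the labels agree, then $K(q)\subseteq K(p)\setminus\{p\}$.*

*Proof.* By symmetry, assume $label(p)=1$, so $q\succeq p$. In (a), $q$ has label 0. Hence $p\in K(q)$, and getting both labels right would violate monotonicity. In (b), every point dominating $q$ dominates $p$ and differs from $p$. □

**Lemma 1.** *If $p$ is drawn uniformly from a non-empty $S\subseteq P$, then $\mathbf E\,|K(p)\cap S|\ge |S|/(4w)$.*

*Proof.* For $p\in S$, let $r(p)=|K(p)\cap S|$, a positive integer. If two distinct points of $S$ are comparable and have the same label, one lies in the set $K$ of the other. By Proposition 1(b), their $r$-values differ.

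Thus the points with a given label and a given $r$-value form an anti-chain, so $r$ takes each value at most $2w$ times. When the $|S|$ values are sorted in ascending order, the $i$-th is therefore at least $i/(2w)$. Their average is at least $(|S|+1)/(4w)$. □

## 3 PROOF OF THEOREM 1

Sections 3.1–3.3 prove the first bullet, and Section 3.4 proves the second.

### 3.1 Algorithm

We analyze Tao's *random probe with elimination*.

```
Algorithm RPE(P)
1.  S = P
2.  while S is not empty
3.      probe a uniformly random point p of S
4.      S = S \ K(p)
```

The output $\mathcal F$ maps a point of $\mathbb R^d$ to 1 exactly when it dominates a probed point of label 1. It is monotone because dominance is transitive.

Let $S_t$ be the set $S$ after $t$ rounds, with $S_t=\emptyset$ after termination. Say that $p$ *removes* $q$ if $q$ leaves $S$ in the round that probes $p$. Every point is removed by exactly one point, possibly itself.

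**Proposition 2.** *If $p$ removes $q$, then $\mathcal F(q)=label(p)$.*

*Proof.* This is immediate if $label(p)=1$. Suppose $label(p)=0$ but $\mathcal F(q)=1$. Then $p\succeq q\succeq z$ for some probed $z$ of label 1. Whichever of $p$ and $z$ was probed first would have removed the other, so they cannot both have been probed. □

### 3.2 Bounding the Error

**Lemma 2.** $\mathbf E[error(\mathcal F,P)]\le 2k$.

*Proof.* Call an ordered pair $(p,q)$ a *conflict* if $q\in K(p)$ and the two labels differ. For a conflict, $p$ removes $q$ exactly when $p$ is chosen while both points are in $S$. This has probability

$$x(p,q)=\sum_{t\ge0}\ \sum_{S\supseteq\{p,q\}}\frac{\mathbf{Pr}[S_t=S]}{|S|}.$$

By Proposition 1(a), $(q,p)$ is also a conflict, and the formula shows that $x(p,q)=x(q,p)$.

Let $N$ be the set of $k$ points mislabeled by an optimal monotone classifier. Every conflict has a point in $N$, again by Proposition 1(a). With all sums ranging over conflicts,

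$$\mathbf E[error(\mathcal F,P)]=\sum_{(p,q)}x(p,q)\ \le\ 2\sum_{(p,q):\,q\in N}x(p,q)\ \le\ 2k.$$

The equality follows from Proposition 2. The first inequality holds because $N$ meets every conflict and $x$ is symmetric. The second holds because each $q\in N$ is removed only once. □

### 3.3 Bounding the Probing Cost

**Lemma 3.** *The expected cost of RPE is at most $4w\ln\frac nw+w+1$.*

*Proof.* By Lemma 1, each round removes at least a $\frac1{4w}$ fraction of $S$ in expectation. Hence $\mathbf E|S_t|\le n(1-\frac1{4w})^t\le ne^{-t/(4w)}$, which is at most $w$ for $t=\lceil4w\ln\frac nw\rceil$. Every later round removes at least one point, so the cost is at most $t+|S_t|$. □

This proves the first bullet.

### 3.4 Lower Bound

**Hard Inputs.** Let $n\ge w+2k$, which holds throughout the range of Theorem 1, and put $m=\lfloor (n-2k)/w\rfloor\ge1$. Take $w$ chains. Chains $2,\dots,w$ have $m$ points each, and chain 1 has the remaining $n-(w-1)m\ge m+2k$ points. Place the $j$-th point of chain $i$ at $(j+in,\ j-in)$. Points on different chains are incomparable, so the width is $w$.

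For each $\tau\in\{0,\dots,m\}^w$, define an input $P_\tau$ as follows. Give label 0 to the lowest $\tau_i$ points of each chain $i$, and to the highest $k$ points of chain 1. Give label 1 to all other points.

The minimum monotone error of $P_\tau$ is exactly $k$. It is at least $k$ because the highest $2k$ points of chain 1 form $k$ disjoint conflicts. It is at most $k$ because the classifier that accepts exactly the points dominating a label-1 point errs only on the highest $k$ points of chain 1.

The next lemma expresses two limits on an algorithm: a decision tree has few shallow leaves, and each leaf is accurate for few values of $\tau$.

**Lemma 4.** *Suppose that an algorithm has expected cost at most $Q$ and expected error at most $D$ on every $P_\tau$. Then, for every $a>0$,*

$$Q+\frac{2D}{a}\ \ge\ w\log\frac{m+1}{2a+1}.$$

*Proof.* Put $\lambda=a/(a+1)$, so that $\sum_{j\in\mathbb Z}\lambda^{|j|}=2a+1$. Fix the random bits, and let $cost(\tau)$ and $err(\tau)$ be the cost and error of the resulting decision tree on $P_\tau$.

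Consider a leaf, and let $s_i$ be the number of points that its classifier maps to 0 among the lowest $m$ points of chain $i$. Exactly $\tau_i$ of those $m$ points have label 0 in $P_\tau$. So if $P_\tau$ reaches this leaf, then $err(\tau)\ge\sum_i|\tau_i-s_i|$. Consequently,

$$\sum_{\tau\text{ reaching the leaf}}\lambda^{err(\tau)}\ \le\ \prod_{i=1}^w\sum_{j\in\mathbb Z}\lambda^{|j-s_i|}=(2a+1)^w.$$

Multiply by $2^{-depth}$ and sum over the leaves. In any binary tree, these multipliers add up to at most 1 (Kraft's inequality). Therefore

$$\sum_\tau 2^{-cost(\tau)}\lambda^{err(\tau)}\le(2a+1)^w.$$

Now draw $\tau$ uniformly, let the bits be random again, and set $Y=cost(\tau)+err(\tau)\log(1+\frac1a)$. Jensen's inequality and the last display give

$$2^{-\mathbf E[Y]}\le\mathbf E[2^{-Y}]\le\Big(\frac{2a+1}{m+1}\Big)^w.$$

Finally, $\mathbf E[Y]\le Q+2D/a$ because $\log(1+\frac1a)\le\frac2a$. □

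**Proof of the Second Bullet.** Apply Lemma 4 with $D=Ck$, and with $Q$ the largest expected cost of the algorithm on any $P_\tau$.

If $k=0$, letting $a\to0$ gives $Q\ge w\log(m+1)\ge w\log\frac nw$.

If $1\le k\le\frac n{16w}$, take $a=k$. Since $m+1\ge\frac{n-2k}{w}\ge\frac{3n}{4w}$, $2k+1\le3k$ and $\frac n{kw}\ge16$,

$$Q+2C\ \ge\ w\log\frac{n}{4kw}\ \ge\ \frac w2\log\frac n{kw}.$$

The algorithm must be exact on both the all-0 and the all-1 labeling of these points. It therefore makes a first probe with probability 1, whatever the labels. Thus $Q\ge1$, so $(2C+1)Q\ge Q+2C$, and the bound follows. This completes the proof of Theorem 1. □

**Remark (a sharper bound).** Suppose $k\ge1$ and $n\ge(11C)^2(w+k)$. Taking $a=Ck/w$ in Lemma 4 gives

$$Q\ \ge\ w\log\frac{n-2k}{4(w+2Ck)}\ \ge\ w\log\frac{n}{11C(w+k)}\ \ge\ \frac w2\log\frac n{w+k}.$$

This replaces the product $(k+1)w$ by the sum $w+k$.

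Like the case $k=0$, this derivation uses the error guarantee only on the inputs $P_\tau$. Hence the second bullet also holds for algorithms that are told $k$, provided $k\le n/(242C^2w)$. For such algorithms the range must depend on $C$, since no probe is needed when $Ck\ge n$.

## 4 CONCLUSIONS

Each bound in Tao's theorem comes from one elementary fact. Elimination is symmetric between points with different labels, which gives the factor 2. It is strictly nested between points with equal labels, which makes the remaining set shrink geometrically in expectation. A probe reveals only one bit about $w$ independent thresholds, which gives the lower bound.

## REFERENCES

[1] N. Ailon, M. Charikar, and A. Newman. 2008. Aggregating inconsistent information: Ranking and clustering. *JACM* 55, 5.

[2] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

[3] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. 2002. Monotonicity testing over general poset domains. In *STOC*. 474–483.

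[4] L. G. Kraft. 1949. *A Device for Quantizing, Grouping, and Coding Amplitude-Modulated Pulses*. Master's thesis, MIT.

[5] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. 1993. Active learning using arbitrary binary valued queries. *Machine Learning* 11, 23–35.

[6] L. Mirsky. 1971. A dual of Dilworth's decomposition theorem. *American Mathematical Monthly* 78, 8, 876–877.

[7] Y. Tao. 2018. Entity matching with active monotone classification. In *PODS*. doi:10.1145/3196959.3196984.

[8] Y. Tao. 2025. Monotone classification with relative approximations. arXiv:2506.10775.

[9] Y. Tao and Y. Wang. 2021. New algorithms for monotone classification. In *PODS*.

[10] N. Veldt. 2022. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673.
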